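# Maximum Mean Discrepancy for Class Ratio Estimation: A Short Proof of the Convergence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer, Nath and Sarawagi (2014) gave a finite-sample error bound and a consistency theorem for the maximum mean discrepancy (MMD) estimator of class ratios. We give a short proof of both that quotes no concentration inequality and uses no eigenvalue perturbation. Its one probabilistic idea is to round a bounded random vector to a biased coin. The proof also improves the bound: the factor quadratic in the number of classes disappears, and the leading constant becomes optimal.

## 1. Introduction

This note gives a simple proof that matching kernel means recovers the class ratios of an unlabeled sample. The problem arises when only an aggregate is wanted, such as the share of spam in a batch of messages, and the labeled data mix the classes in different proportions.

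Formally, instances lie in $\mathcal X\subseteq\mathbf R^d$ and labels in $\mathcal Y=\{0,\dots,c\}$. We observe a labeled set $D$ and an unlabeled set $U$ with the same class-conditional distributions, and we want the class probabilities behind $U$. Zhang et al. (2013) estimate them by minimizing the MMD between $U$ and a mixture of the labeled classes.

The main theorem of Iyer et al. (2014) bounds the error of this estimator and asserts its consistency. Their proof bounds the error by the norm of a random vector, concentrates that norm around its mean by the inequality of McDiarmid (1989), and bounds the mean separately. For consistency they use an eigenvalue perturbation bound and McDiarmid's inequality again. The closest later work is by Dussap et al. (2023), who treat general feature maps and improve the dependence on $c$, with larger numerical constants.

We prove the theorem with its stated constants. All of the probability follows from the inequality
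$$\mathbb E\cosh\|w+X\|\le e^{r^2/2}\cosh\|w+\mathbb EX\|\qquad\text{whenever }\|X\|\le r,$$
which we prove in a few lines. It lets us replace the data points by their means one at a time, until no noise is left. The resulting tail bound gives both parts of the theorem.

**Outline:** Section 2 defines the estimator. Section 2.1 proves the theorem and compares the argument with earlier ones. Section 3 concludes.

## 2. The Maximum Mean Discrepancy approach

Let $K$ be a kernel with a measurable feature map $\Phi$ into a separable real Hilbert space $\mathcal H$, and let $R=\sup_{\mathbf x}\|\Phi(\mathbf x)\|<\infty$. The set $D$ contains $n_y\ge1$ draws from $P_D(\mathbf x|y)$ for each $y$, and $U$ contains $n_u\ge 1$ draws from $P_U(\mathbf x)$. All draws are independent. We assume
$$P_U(\mathbf x|y)=P_D(\mathbf x|y)\quad\text{for all }y.\tag{$\mathcal A1$}$$

Write $\bar\Phi_y,\bar\Phi_U$ for the means of $\Phi$ under $P_D(\mathbf x|y)$ and $P_U(\mathbf x)$, and put
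$$\bar A=[\bar\Phi_1-\bar\Phi_0\ \ \cdots\ \ \bar\Phi_c-\bar\Phi_0],\qquad \bar a=\bar\Phi_U-\bar\Phi_0 .$$
Define $\widehat A,\widehat a$ in the same way from the sample means $\widehat\Phi_y,\widehat\Phi_U$. Class ratios range over the simplex $\wedge^c=\{\theta\in\mathbf R^c:\theta_y\ge0,\ \sum_{y=1}^c\theta_y\le1\}$, and we set $\theta_0=1-\sum_{y=1}^c\theta_y$. The MMD estimate is
$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\wedge^c}\|\widehat A\theta-\widehat a\|^2,\qquad\text{where}\quad \widehat A\theta-\widehat a=\sum_{y=0}^c\theta_y\widehat\Phi_y-\widehat\Phi_U.\tag{1}$$
Let $\theta^*\in\wedge^c$ be the vector of class probabilities under $P_U$. By $\mathcal A1$ we have $\bar A\theta^*=\bar a$.

### 2.1. Theoretical Analysis

The theorem has two rank assumptions, which we number as in Iyer et al. (2014):
$$\bar A\text{ has full column rank},\tag{$\mathcal A4$}$$
$$\widehat A\text{ has full column rank}.\tag{$\mathcal A5$}$$
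The first makes $\theta^*$ the only minimizer of $\|\bar A\theta-\bar a\|^2$, and the second makes $\widehat\theta$ unique. On samples where $\mathcal A5$ fails, take any measurable choice of minimizer and read a bound with zero denominator as $+\infty$. The universality and identifiability assumptions $\mathcal A2,\mathcal A3$ of that paper are not needed separately. We write $\operatorname{mineig}$ for the least eigenvalue, and $\delta$ is any number in $(0,1)$.

**Theorem 1** (Iyer et al., 2014). *Under the assumptions above:*

*1. With probability at least $1-\delta$,*
$$\|\widehat\theta-\theta^*\|^2\le\frac{R^2\left(\frac{c^2+2c+2}{n_u}+\sum_{y=0}^c\frac2{n_y}\right)\left(1+\sqrt{\log\frac2\delta}\right)^2}{\operatorname{mineig}(\widehat A^\top\widehat A)}.\tag{2}$$

*2. $\|\widehat\theta-\theta^*\|^2\to0$ in probability as $n_0,\dots,n_c,n_u\to\infty$.*

For $\theta\in\wedge^c$, define the sampling noise and its scale by
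$$Z(\theta)=(\widehat A\theta-\widehat a)-(\bar A\theta-\bar a),\qquad \sigma^2(\theta)=R^2\Big(\frac1{n_u}+\sum_{y=0}^c\frac{\theta_y^2}{n_y}\Big).$$
Lemma 1 says that the noise is small, and Lemma 2, which is deterministic, says that it controls the error. We deduce the theorem first and then prove the lemmas.

**Lemma 1.** *For each fixed $\theta\in\wedge^c$, with probability at least $1-\delta$,*
$$\|Z(\theta)\|^2\le2\sigma^2(\theta)\log\tfrac2\delta .$$

**Lemma 2.** *Let $V$ be the set of the $c+1$ vertices of $\wedge^c$. Then*
$$\|\widehat A(\widehat\theta-\theta^*)\|\le\|Z(\theta^*)\|\qquad\text{and}\qquad\|\bar A(\widehat\theta-\theta^*)\|\le2\max_{\theta\in V}\|Z(\theta)\|.$$

Apply Lemma 1 at $\theta^*$ and use the first inequality of Lemma 2. With probability at least $1-\delta$,
$$\|\widehat\theta-\theta^*\|^2\le\frac{2R^2\left(\frac1{n_u}+\sum_{y=0}^c\frac{(\theta_y^*)^2}{n_y}\right)\log\frac2\delta}{\operatorname{mineig}(\widehat A^\top\widehat A)}.\tag{3}$$
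This implies (2), since $2\le c^2+2c+2$ and $\theta^*_y\le1$.

Next apply Lemma 1 at each vertex, with $\delta/(c+1)$ in place of $\delta$, and use the second inequality of Lemma 2. With probability at least $1-\delta$,
$$\|\widehat\theta-\theta^*\|^2\le\frac{8R^2\left(\frac1{n_u}+\frac1{\min_yn_y}\right)\log\frac{2(c+1)}\delta}{\operatorname{mineig}(\bar A^\top\bar A)}.\tag{4}$$
By $\mathcal A4$ the denominator is a positive constant, so the right side tends to zero for every $\delta$. This proves Theorem 1. ∎

**Proof of Lemma 1.** We first show that for any fixed $w\in\mathcal H$ and any random vector $X$ with $\|X\|\le r$,
$$\mathbb E\cosh\|w+X\|\le e^{r^2/2}\cosh\|w+\mathbb EX\|.\tag{5}$$
Write $w=bh$ with $b\ge0$ and $\|h\|=1$. Since $\langle h,X\rangle\in[-r,r]$, we can round it at random to a coin $\xi\in\{-r,r\}$ with $\mathbb E[\xi\mid X]=\langle h,X\rangle$. Then
$$\|w+X\|^2\le b^2+2b\langle h,X\rangle+r^2=\mathbb E[(b+\xi)^2\mid X].$$
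The function $\cosh\sqrt s=\sum_k s^k/(2k)!$ is increasing and convex for $s\ge0$, so Jensen's inequality gives
$$\mathbb E\cosh\|w+X\|\le\mathbb E\cosh(b+\xi).$$
Because $\xi^2=r^2$, the function $M(t)=\mathbb Ee^{t\xi}$ satisfies $(\log M)''\le M''/M=r^2$. Taylor's formula at $0$ gives $M(\pm1)\le e^{\pm\mathbb E\xi+r^2/2}$, and hence
$$\mathbb E\cosh(b+\xi)=\tfrac12\big(e^bM(1)+e^{-b}M(-1)\big)\le e^{r^2/2}\cosh(b+\mathbb E\xi).$$
Since $|b+\mathbb E\xi|=|\langle h,w+\mathbb EX\rangle|\le\|w+\mathbb EX\|$, this proves (5).

By (1), $Z(\theta)=\sum_i(X_i-\mathbb EX_i)$, where $X_i=\theta_y\Phi(\mathbf x_i)/n_y$ for a labeled point of class $y$ and $X_i=-\Phi(\mathbf x_i)/n_u$ for an unlabeled point. These vectors are independent. Their norms are at most $r_i=R\theta_y/n_y$ and $r_i=R/n_u$ respectively, and $\sum_ir_i^2=\sigma^2$, where $\sigma^2=\sigma^2(\theta)$.

Let $\lambda>0$. Conditioning on the other points and applying (5) to $X=\lambda X_i$ deletes the $i$-th summand from $\mathbb E\cosh\|\lambda Z(\theta)\|$ at the cost of a factor $e^{\lambda^2r_i^2/2}$. Deleting every summand in turn leaves
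$$\mathbb E\cosh\|\lambda Z(\theta)\|\le e^{\lambda^2\sigma^2/2}.$$
As $\cosh s\ge e^s/2$, Markov's inequality with $\lambda=t/\sigma^2$ gives $\Pr(\|Z(\theta)\|>t)\le2e^{-t^2/(2\sigma^2)}$ for $t>0$. Take $t^2=2\sigma^2\log\frac2\delta$. ∎

**Proof of Lemma 2.** Put $\Delta=\widehat\theta-\theta^*$ and $\rho=\widehat A\widehat\theta-\widehat a$. Since $\bar A\theta^*=\bar a$,
$$\rho=\widehat A\Delta+Z(\theta^*)=\bar A\Delta+Z(\widehat\theta).$$
The segment from $\widehat\theta$ to $\theta^*$ is feasible in (1), so $\|\rho-t\widehat A\Delta\|^2$ is minimized over $t\in[0,1]$ at $t=0$. Thus $\langle\rho,\widehat A\Delta\rangle\le0$, and
$$\|Z(\theta^*)\|^2=\|\rho-\widehat A\Delta\|^2\ge\|\rho\|^2+\|\widehat A\Delta\|^2.$$
This gives the first claim. It also gives $\|\bar A\Delta\|=\|\rho-Z(\widehat\theta)\|\le\|Z(\theta^*)\|+\|Z(\widehat\theta)\|$. The second claim follows because $Z$ is affine, so its norm on $\wedge^c$ is largest at a vertex. ∎

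The proof is now complete. The rest of this section discusses it.

**Sharpness.** The constant 2 in (3) cannot be lowered. Take $\mathcal X=\{-1,1\}$ and the universal kernel $K(x,x')=xx'+\eta$ with $\eta>0$, so that $R^2=1+\eta$. Let class 0 be the point mass at $-1$, let class 1 be uniform, and let $\theta_1^*=1$.

If $s_1,s_u$ are the averages of the class 1 sample and of $U$, solving (1) gives $\|\widehat A(\widehat\theta-\theta^*)\|=\max(s_1-s_u,0)$. As $n_1,n_u\to\infty$, the ratio $(s_1-s_u)/\sqrt{1/n_1+1/n_u}$ tends in law to a standard normal variable $G$. So if (3) held with $\kappa$ in place of 2, we would have
$$\Pr\Big(G>\sqrt{\kappa(1+\eta)\log(2/\delta)}\Big)\le\delta .$$
Letting $\delta\to0$ and then $\eta\to0$ forces $\kappa\ge2$.

**Comparison with other proofs.** The shortest earlier route to (2) that we know is that of Iyer et al. (2014), with the noise handled as in Tolstikhin et al. (2017, Proposition A.1). One verifies bounded differences, applies McDiarmid's inequality, bounds $\mathbb E\|Z\|$ through the second moment, and adds the two estimates. McDiarmid's inequality itself rests on a Doob martingale, Hoeffding's lemma and an exponential Markov bound. Our proof keeps the Markov bound and the two-point case of Hoeffding's lemma, both written out above. The rounding step replaces the martingale, the bounded differences and the estimate of the mean.

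For consistency, Iyer et al. control the random denominator of (2) in their Lemma 2.2, and that step needs repair. For $c=1$, $n_0=n_1=m$ and fixed $\delta$, it claims that $\operatorname{mineig}(\bar A^\top\bar A)-\operatorname{mineig}(\widehat A^\top\widehat A)$ is at most $O(m^{-3/2})$ with probability $1-\delta$. In the example above this difference is $1-(1+s_1)^2$, which exceeds any such bound with probability tending to $1/2$. The law of large numbers and continuity of eigenvalues would restore consistency. Bound (4) makes the step unnecessary and gives the $O(1/n)$ rate at all sample sizes.

Several of our ingredients are borrowed. The first claim of Lemma 2 is the usual projection inequality, which also underlies Lemma 2.1 of Iyer et al. The second is the standard triangle inequality argument for minimum distance estimators, used for MMD by Chérief-Abdellatif & Alquier (2022). Comparison with a two-point variable, and the estimate for $M$, go back to Hoeffding (1963). The potential $\cosh\|\cdot\|$ is taken from Pinelis (1994). Dimension-free bounds by reduction to low dimension appear in Kallenberg & Sztencel (1991) and Hayes (2005).

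Our contribution is the uncentered inequality (5), its proof by rounding, and its use here. We know no earlier statement of (5), though so elementary a fact may have been noticed before. Leaving $X$ uncentered matters. The Hoeffding-type inequality of Pinelis requires a bound on $\|X-\mathbb EX\|$, which can be close to $2r$. Using $2r$ would put 8 in place of 2 in (3), and that does not imply (2).

**Comparison with other bounds.** Let $\gamma$ be the minimum of $\|\sum_yu_y\widehat\Phi_y\|^2$ over unit vectors $u\in\mathbf R^{c+1}$ whose coordinates sum to zero. With probability at least $1-\delta$, Dussap et al. (2023, Theorem 1) bound the Euclidean error in all $c+1$ ratios by
$$2\Big(2+\sqrt{2\log\tfrac{2(c+1)}\delta}\Big)\cdot\frac R{\sqrt\gamma}\Big(\frac1{\sqrt{\min_yn_y}}+\frac1{\sqrt{n_u}}\Big).$$
They also give a version that weights the classes by $\theta^*$. Removing the polynomial dependence on $c$, and weighting by $\theta^*$, are therefore due to them. Their constants do not recover (2), already for two classes. Since $\|\widehat A(\widehat\theta-\theta^*)\|^2\ge\gamma\sum_{y=0}^c(\widehat\theta_y-\theta_y^*)^2$, Lemmas 1 and 2 give the displayed bound with its first factor reduced to $\sqrt{2\log(2/\delta)}$.

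## 3. Conclusion

Both parts of the theorem of Iyer et al. (2014) follow from the optimality condition for a projection and from one inequality proved by rounding a vector to a coin. The same argument gives the stronger empirical bound (3) and the population bound (4). It uses only the boundedness of $\Phi$, so it applies unchanged to other bounded feature maps.

## References

Chérief-Abdellatif, Badr-Eddine and Alquier, Pierre. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28(1), 2022.

Dussap, Bastien, Blanchard, Gilles, and Chérief-Abdellatif, Badr-Eddine. Label shift quantification with robustness guarantees via distribution feature matching. In *ECML PKDD*, 2023. arXiv:2306.04376.

Hayes, Thomas P. A large-deviation inequality for vector-valued martingales. Manuscript, 2005.

Hoeffding, Wassily. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

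Iyer, Arun, Nath, Saketh, and Sarawagi, Sunita. Maximum mean discrepancy for class ratio estimation: convergence bounds and kernel selection. In *ICML*, 2014.

Kallenberg, Olav and Sztencel, Rafał. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88:215–247, 1991.

McDiarmid, Colin. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Pinelis, Iosif. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

Tolstikhin, Ilya, Sriperumbudur, Bharath K., and Muandet, Krikamol. Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research*, 18, 2017.

Zhang, Kun, Schölkopf, Bernhard, Muandet, Krikamol, and Wang, Zhikun. Domain adaptation under target and conditional shift. In *ICML*, 2013.
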